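\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Short Proofs for Competition and Static Request Routing in Content Delivery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alam and Marbach showed that a static request routing policy is asymptotically optimal for a content delivery network (CDN) with uniformly located Poisson requests, exponential servers and a guarantee on expected latency. We give a simpler proof in the same model. One application of the Cauchy--Schwarz inequality replaces the computation of the stationary distribution and its asymptotic analysis. It also shows that, when all rates of a fixed network are multiplied by $c$, the policy loses only $O(\sqrt c)$ in throughput. Separately, we derive their revenue inequalities for two and three competing CDNs without computing the equilibrium prices. That argument covers any number of CDNs with distinct performance levels, under the same assumptions of linear utility and uniformly distributed customer sensitivity.
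\end{abstract}

\section{Introduction}
A content delivery network (CDN) answers web requests from surrogate servers placed near the users, and it is paid for meeting a latency target. The longer the queue at a server, the smaller the region that it can serve on time. One might therefore expect that good routing has to compare the queues of different servers.

The main theorem of Alam and Marbach~\cite[Theorem~4]{AM} says that this is unnecessary in a large system. In their model, requests are Poisson and uniformly located, service is exponential, and the target applies to expected latency. Each user is assigned to a server in advance, by solving an optimization problem for the empty system. When all arrival and service rates are multiplied by $c$, this static policy comes within $o(c)$ of an upper bound on the throughput of every policy.

In this paper, we deduce that theorem from one inequality. Suppose that a server has service rate $\mu$, has arrival rate $\lambda(0)$ when empty, and loses at most $L$ in arrival rate with each additional request. Then its throughput $J$ satisfies
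$$(\lambda(0)-J)(\mu-J)\le LJ.$$
The first factor is the lost traffic and the second is the unused capacity. In the CDN, $L$ does not depend on $c$, so the smaller factor is $O(\sqrt c)$, which is all that the theorem needs. The inequality takes three lines to prove, and it treats underloaded, critical and overloaded servers alike.

The importance of performance is motivated in~\cite{AM} by two theorems on price competition. We include a short proof of these as well, so that both conclusions of that paper are covered.

Section~\ref{sec:comp} treats competition. Section~\ref{sec:routing}, which can be read on its own, proves the routing theorem. Section~\ref{sec:concl} concludes. None of our proofs uses a result of~\cite{AM}.

\section{Performance and Revenue of Competing CDNs}
\label{sec:comp}
The market of~\cite{AM} is a standard model of vertical differentiation. Its duopoly prices are classical~\cite{CS}, and Jing~\cite{Jing} gives profit rankings and bounds for several firms. In~\cite{AM}, the equilibria for two and three CDNs are computed and the resulting formulas are compared. We compare neighboring CDNs directly from the usual first order conditions.

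\subsection{The Model}
There are $K\ge2$ CDNs with fixed performance parameters $0\le\beta_1<\dots<\beta_K<1$, where smaller is better. They simultaneously choose prices $w_k\ge0$. The content providers, whose total mass we normalize to one, have sensitivities $\theta$ uniformly distributed on $[0,1]$. Hiring $CDN_k$ gives the payoff $\theta(1-\beta_k)-w_k$. Hiring nobody is option $K+1$, with $\beta_{K+1}=1$ and $w_{K+1}=0$. Every provider takes an option of largest payoff. If $\Lambda_k$ is the mass that hires $CDN_k$, then its revenue is $J_k=w_k\Lambda_k$. Equilibrium means Nash equilibrium in pure strategies.

Put $a_0=0$, $\theta_0=1$ and, for $1\le k\le K$,
$$a_k=\frac1{\beta_{k+1}-\beta_k},\qquad \theta_k=a_k(w_k-w_{k+1}).$$
A provider prefers option $k$ to option $k+1$ exactly when $\theta>\theta_k$. So $\Lambda_k=\theta_{k-1}-\theta_k$ for all $k$ whenever
\begin{equation}
\label{eq:order}
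\theta_0>\theta_1>\dots>\theta_K>0.
\end{equation}

\subsection{Competition among Any Number of CDNs}
We first justify the first order conditions.

\begin{lemma}
\label{lem:foc}
There is exactly one equilibrium. Its prices are positive, and they satisfy (\ref{eq:order}) and
\begin{equation}
\label{eq:foc}
\Lambda_k=\theta_{k-1}-\theta_k=(a_{k-1}+a_k)w_k,\quad 1\le k\le K.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider an equilibrium. If $w_1,\dots,w_{k-1}$ are positive, choose $t\in(0,1)$ below all of them. By charging $t/(2a_k)$, $CDN_k$ would win every $\theta\in(t/2,t)$. By induction, then, all revenues, prices and shares are positive. Thus each of the $K+1$ payoff lines is highest on some subinterval of $[0,1]$ of positive length. These intervals occur in the order of the slopes, which gives (\ref{eq:order}). Since (\ref{eq:order}) survives small price changes, the derivative of $w_k(\theta_{k-1}-\theta_k)$ in $w_k$ vanishes. This is (\ref{eq:foc}).

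With $w_0=0$, the second equality in (\ref{eq:foc}) reads
$$w_k=\frac{\mathbf 1_{\{k=1\}}+a_{k-1}w_{k-1}+a_kw_{k+1}}{2(a_{k-1}+a_k)}.$$
The right side is a contraction of $[0,\infty)^K$ in the maximum norm. Its unique fixed point is positive by induction on $k$, and hence satisfies (\ref{eq:order}). After any change of its own price, $CDN_k$ can attract only providers with $\theta_k\le\theta\le\theta_{k-1}$. Its revenue is therefore at most the positive part of $w_k(\theta_{k-1}-\theta_k)$. This concave quadratic in $w_k$ is largest at the fixed point, which is thus an equilibrium.
\end{IEEEproof}

\begin{theorem}
\label{thm:comp}
In the equilibrium of the above model, for $1\le k<K$,
$$w_k>2w_{k+1},\qquad \Lambda_k>\Lambda_{k+1},\qquad J_k>4J_{k+1}.$$
Moreover, $\Lambda_{K-1}\ge2\Lambda_K$, with equality exactly when $K=2$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:foc} gives
$$a_kw_{k+1}<\Lambda_{k+1}<a_k(w_k-w_{k+1})<a_kw_k\le\Lambda_k.$$
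The first two claims follow, and so does
$$J_{k+1}<a_kw_{k+1}(w_k-w_{k+1})\le a_kw_k^2/4\le J_k/4.$$
Adding the two expressions for $\Lambda_K$ in (\ref{eq:foc}) gives $2\Lambda_K=a_{K-1}w_{K-1}=\Lambda_{K-1}-a_{K-2}w_{K-1}$, which proves the last claim.
\end{IEEEproof}

\subsection{Discussions}
The cases $K=2$ and $K=3$ contain all the inequalities in Theorems~1 and~2 of~\cite{AM}. For $K=3$, the bound $J_1>1.5J_2$ stated there becomes $J_1>4J_2$. We now turn to the main theorem, which concerns how a CDN delivers the performance that it has promised.

\section{Request Routing under a Latency Guarantee}
\label{sec:routing}

\subsection{Background}
The only earlier proof of the routing theorem that we know is the original one~\cite{AM}. It solves for the stationary distribution of each server, perturbs the arrival rate, truncates the normalizing sum and compares it with a geometric series. It then takes limits in the scale, the truncation level and the perturbation, separately for loads below one and at least one. Fatou's lemma can replace the perturbation and truncation. Even then, the argument needs the product formula, its termwise limit and the two regimes of the series, and it yields no rate.

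We keep from~\cite{AM} the policy, the upper bound and the reduction to single servers. Bounding a dynamic policy through its average rates is standard, as in the study of static pricing by Paschalidis and Tsitsiklis~\cite{PT}. Our contribution is to replace the whole single server analysis by Lemma~\ref{lem:single}.

The technique of that lemma is also familiar. Summing balance equations against a test function underlies Stein's method for birth--death chains~\cite{BX}; here the test function is the arrival rate itself. For linearly decreasing arrival rates, our calculation becomes the classical one for the variance of the number of busy servers in an Erlang loss system (see~\cite{Harel} for bounds on that system). The order $\sqrt c$ is what the diffusion limit of Ward and Glynn~\cite{WG} for queues with balking suggests. Recently, Qu and Varma~\cite{QV} compared a stationary birth--death distribution with its shift to study the trade-off between reward and queue length. We need no result from these papers.

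\subsection{The Model}
We use the model of~\cite{AM}, with scaling factor $c\ge1$. The users occupy a planar region $\mathcal A$ of finite positive area $|\mathcal A|$. Requests form a Poisson process of rate $c\lambda$, with independent uniform locations in $\mathcal A$. We write $\delta=\lambda/|\mathcal A|$. For $1\le i\le m$, server $S_i$ is located at $x_i$ and serves requests in order of arrival, with independent exponential service times of rate $c\mu_i>0$. The system starts empty.

Distance is measured in transmission time, and $\psi>0$ is the latency target. A request may be sent to a server only if its transmission time plus its expected time at that server is at most $\psi$. So when $S_i$ holds $n$ requests, it can accept those from
$$A_i^c(n)=\Big\{x\in\mathcal A:\ \|x-x_i\|\le\psi-\frac{n+1}{c\mu_i}\Big\}.$$
This set is empty for large $n$. The quantities $\mathcal A$, $\lambda$, $\psi$, $m$, $x_i$ and $\mu_i$ do not depend on $c$.

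A \emph{policy} sends each arriving request either to a surrogate server that can accept it or to the origin server. It may use randomization and the whole past of the system. Its \emph{throughput} is the upper limit, as $T\to\infty$, of $1/T$ times the expected number of requests completed by the surrogate servers in $[0,T]$. All requests carry the same price and the same penalty, so maximizing revenue means maximizing throughput. Let $\mathcal J_*^c$ be the supremum of the throughput over all policies.

\subsection{The Static Policy}

\subsubsection{Optimization Problem}
An \emph{assignment} is a family of disjoint measurable sets $D_i\subseteq A_i^c(0)$. Define
\begin{equation}
\label{eq:ub}
\mathcal J_{ub}^c=c\max_{D_1,\dots,D_m}\ \sum_{i=1}^m\min(\delta|D_i|,\mu_i),
\end{equation}
where the maximum is over assignments. The \emph{static policy} fixes any maximizing assignment. It sends a request from $D_i$ to $S_i$ whenever $S_i$ can accept it, and it sends all other requests to the origin server. Let $\mathcal J_s^c$ be its throughput.

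Problem (\ref{eq:ub}) is finite dimensional. The sets $A_i^c(0)$ cut $\mathcal A$ into at most $2^m$ cells $z$, and the objective depends only on the areas $y_{iz}=|D_i\cap z|$. A cell can be divided into pieces of any prescribed areas. So the possible vectors $y$ are exactly those with
\begin{equation}
\label{eq:poly}
\begin{gathered}
y_{iz}\ge0,\qquad \sum_i y_{iz}\le|z|,\\
y_{iz}=0\ \text{ unless }z\subseteq A_i^c(0).
\end{gathered}
\end{equation}
They form a compact set, and the maximum is attained.

This is the problem of~\cite{AM}, which is written there with the fractions $P_{iz}=y_{iz}/|z|$ and with extra variables expressing the minima. That paper gives a cell covered by only one server entirely to that server, which cannot lower the objective, and it suggests a rule for choosing among maximizers. We allow every maximizer.

\subsubsection{Asymptotic Analysis}
We treat one server first and then sum over the servers.

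\medskip\noindent
{\em A Single Server}

Consider a birth--death queue with service rate $\mu>0$ and arrival rate $\lambda(n)\ge0$ in state $n$, where $\lambda(n)=0$ for large $n$. The states reachable from $0$ form a finite irreducible chain. Let $p_n$ be its stationary distribution, extended by zero. The throughput is $J=\mu(1-p_0)$. Transitions from $n$ to $n+1$ and back occur at the same rate, so
\begin{equation}
\label{eq:balance}
p_n\lambda(n)=\mu p_{n+1},\qquad n\ge0.
\end{equation}

\begin{lemma}
\label{lem:single}
If $L\ge0$ and $\lambda(n)\le\lambda(n+1)+L$ for all $n\ge0$, then
\begin{equation}
\label{eq:key}
(\lambda(0)-J)(\mu-J)\le LJ.
\end{equation}
In particular, $J\ge\min(\lambda(0),\mu)-\sqrt{L\mu}$.
\end{lemma}
\begin{IEEEproof}
Summing (\ref{eq:balance}) gives $J=\sum_{n\ge0}p_n\lambda(n)$. By the Cauchy--Schwarz inequality, and then by (\ref{eq:balance}) and the hypothesis,
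\begin{align*}
J^2&\le\sum_{n\ge0}p_n\lambda(n)^2\\
&\le\sum_{n\ge0}\mu p_{n+1}\big(\lambda(n+1)+L\big)\\
&=\mu J-\mu p_0\lambda(0)+LJ.
\end{align*}
Since $\mu p_0=\mu-J$, this is (\ref{eq:key}). As $J\le\mu$, the two factors in (\ref{eq:key}) cannot both exceed $\sqrt{L\mu}$.
\end{IEEEproof}

\medskip\noindent
{\em Multiple Servers}

The next lemma confirms that (\ref{eq:ub}) bounds dynamic policies too.

\begin{lemma}
\label{lem:ub}
Every policy has throughput at most $\mathcal J_{ub}^c$.
\end{lemma}
\begin{IEEEproof}
Fix $T>0$, and write $c\delta Ty_{iz}$ for the expected number of requests sent from cell $z$ to $S_i$ in $[0,T]$. The cell generates $c\delta T|z|$ requests on average, and $A_i^c(n)\subseteq A_i^c(0)$, so $y$ satisfies (\ref{eq:poly}). The expected number of completions at $S_i$ is at most the expected number of requests sent to it, and at most $c\mu_iT$. The total is therefore at most
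$$cT\sum_i\min\Big(\delta\sum_zy_{iz},\,\mu_i\Big)\le T\mathcal J_{ub}^c.$$
Dividing by $T$ proves the lemma.
\end{IEEEproof}

We can now prove Theorem~4 of~\cite{AM}, with an explicit error term.

\begin{theorem}
\label{thm:main}
In the above model, for every $c\ge1$ and every maximizing assignment,
\begin{equation}
\label{eq:main}
\mathcal J_{ub}^c-m\sqrt{2\pi\psi\delta c}\ \le\ \mathcal J_s^c\ \le\ \mathcal J_*^c\ \le\ \mathcal J_{ub}^c.
\end{equation}
Moreover, the following limits exist and agree:
$$\lim_{c\to\infty}\frac{\mathcal J_s^c}{c}=\lim_{c\to\infty}\frac{\mathcal J_*^c}{c}=\lim_{c\to\infty}\frac{\mathcal J_{ub}^c}{c}.$$
\end{theorem}
\begin{IEEEproof}
Under the static policy, $S_i$ is a birth--death queue with service rate $c\mu_i$ and arrival rates
$$\lambda_i(n)=c\delta\,|D_i\cap A_i^c(n)|.$$
The set $A_i^c(n)\setminus A_i^c(n+1)$ lies in an annulus, possibly a disc, of outer radius at most $\psi$ and radial width at most $1/(c\mu_i)$. Its area is thus at most $2\pi\psi/(c\mu_i)$. So Lemma~\ref{lem:single} applies with $L=2\pi\psi\delta/\mu_i$, and the throughput of $S_i$ is at least
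$$c\min(\delta|D_i|,\mu_i)-\sqrt{2\pi\psi\delta c}.$$
Summing over $i$ and using Lemma~\ref{lem:ub} gives (\ref{eq:main}).

The sets $A_i^c(0)$ grow with $c$. By (\ref{eq:ub}), $\mathcal J_{ub}^c/c$ is therefore nondecreasing and at most $\sum_i\mu_i$, so it converges. Dividing (\ref{eq:main}) by $c$ finishes the proof.
\end{IEEEproof}

If the common limit is positive, then $\mathcal J_s^c/\mathcal J_{ub}^c=1-O(c^{-1/2})$. If it is zero, then monotonicity shows that every policy has throughput zero for every $c$.

\subsection{Numerical Results}
As an illustration, we compare (\ref{eq:key}) with some single server throughputs reported in~\cite[Tables III--V]{AM}. In those examples the service rate is $\mu=c$, and $\lambda(n)=\lambda(0)(1-n/M)^2$ for $0\le n\le M=1000c-1$. We may take $L=2\lambda(0)/M$. By (\ref{eq:key}), $J$ is at least the smaller root of $(\lambda(0)-x)(\mu-x)=Lx$. Table~\ref{tab:num} lists this root, rounded down. In these examples it is within two percent of the reported throughput, even at $c=1$.

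\begin{table}[h]
\centering
\caption{Lower bound from (\ref{eq:key}) for a single server.}
\label{tab:num}
\begin{tabular}{|c|c|c|c|}
\hline
$\mu=c$ & $\lambda(0)$ & Lower bound & Throughput in~\cite{AM}\\ \hline
1 & 0.8 & 0.7938 & 0.794054\\
1 & 1 & 0.9562 & 0.9653\\
1 & 1.05 & 0.9733 & 0.988756\\
100 & 80 & 79.9936 & 79.993605\\
100 & 100 & 99.5537 & 99.6442\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}
Static routing is asymptotically optimal in the model of Alam and Marbach because a server whose arrival rate falls slowly with its queue cannot both lose much traffic and leave much capacity unused. Inequality (\ref{eq:key}) makes this precise directly from the balance equations, and the only geometry needed is the area of an annulus. In their market model, comparing neighboring CDNs gives the revenue factor of four for any number of CDNs with distinct performance levels.

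The routing proof relies on Poisson arrivals and exponential service, as the original does. It would be interesting to find an equally short argument for general service times.

\end{document}
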